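# Unique Assignment in the Competitive Layer Model with Bounded Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The competitive layer model (CLM) groups features by means of laterally coupled winner-take-all columns. Wersing, Steil, and Ritter showed that, given self-excitation and sufficient vertical cross-inhibition, a stable equilibrium has at most one active neuron per column. Their theorem requires symmetric interactions. We extend it to asymmetric networks with a positive inhibitory margin, for equilibria at which no silent neuron is exactly at threshold. Let $\varepsilon$ be the smallest self-excitation, $g$ the margin by which vertical self-inhibition exceeds the symmetric part of the lateral interaction, and $\kappa$ the spectral norm of the antisymmetric part of the weights. For $\kappa\le g/2$, unique assignment holds in all networks with these parameters if and only if $\kappa^2<\varepsilon g$. For arbitrary $\kappa$, the condition $3\kappa^2<\varepsilon(\varepsilon+2g)$ is sufficient. Neither condition depends on the number of features or layers. For uniform and sufficiently strong vertical inhibition, we also give a criterion that bounds the asymmetry at each neuron separately. The proofs replace the energy function by trace inequalities for non-normal matrices.

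## 1 Introduction

A network for feature binding must decide to which group each feature belongs. In the competitive layer model (Ritter 1990; Wersing, Steil, & Ritter 2001), groups are represented by layers and features by winner-take-all (WTA) columns running across them. The model rests on an assignment theorem (Wersing, Steil, & Ritter 2001, Theorem 2): no column of a stable equilibrium is active in two layers. The proof takes two active neurons of one column and finds a direction in their plane along which the energy decreases. It therefore requires every connection to be matched by a reverse connection of exactly the same strength. This excludes directed compatibilities between features, as well as the mismatch expected in biological or analog circuits.

The symmetric theory has since been developed further. Hahnloser, Seung, & Slotine (2003) characterized the sets of neurons that can be stably coactive, and showed that supersets of a forbidden set are forbidden. Xie, Hahnloser, & Seung (2002) treated competition between overlapping groups, and Yi (2010) implemented the CLM with Lotka–Volterra neurons.

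Without symmetry, Wersing, Beyn, & Ritter (2001) obtained conditions for bounded activity. Rutishauser, Douglas, & Slotine (2011) used contraction analysis to find parameter ranges for WTA circuits joined by selected bidirectional and unidirectional excitatory links. Curto, Degeratu, & Itskov (2012) showed that a set of neurons is permitted exactly when its principal submatrix is stable. This test must be applied to each of exponentially many sets, because further neurons can stabilize an unstable pair. Indeed, any real matrix of negative trace becomes stable when a suitable antisymmetric matrix is added (Crauel, Damm, & Ilchmann 2007).

How much asymmetry does the assignment theorem tolerate? The best general answer that we can derive from the literature uses a theorem of Kahan (1975), by which a perturbation of norm $\kappa$ moves the eigenvalues of an $n\times n$ Hermitian matrix by at most $(\log_2 n+2.038)\kappa$. For $n$ neurons with self-excitation $\varepsilon$, this permits $\kappa<\varepsilon/(\log_2 n+2.038)$. That tolerance shrinks as the network grows, and it gains nothing from stronger inhibition.

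Here we show that the tolerance is independent of network size whenever the inhibitory margin $g$ is positive. In the range $\kappa\le g/2$ it is exactly $\sqrt{\varepsilon g}$. These statements concern equilibria with no silent neuron exactly at threshold.

Section 2 defines the model and its parameters. Section 3 states the theorems, reduces them to a matrix inequality, and constructs networks that attain the threshold. Section 4 discusses their scope. The remaining proofs are in Appendix A.

## 2 The CLM with Asymmetric Interactions

### 2.1 Architecture

Neuron $(r,\alpha)$ lies in one of $N$ columns $r$ and one of $L$ layers $\alpha$. Its activity $x_{r\alpha}\ge0$ obeys

$$\dot x_{r\alpha}=-x_{r\alpha}+\sigma(E_{r\alpha}+x_{r\alpha}),\qquad E_{r\alpha}=J_rh_r-\sum_\beta I_r^{\alpha\beta}x_{r\beta}+F_{r\alpha}. \tag{1}$$

Here $\sigma(y)=\max(0,y)$, the input $h_r$ has weight $J_r>0$, and $F_{r\alpha}=\sum_{r'}f^\alpha_{rr'}x_{r'\alpha}$ is the lateral feedback. Neither the lateral matrices $f^\alpha$ nor the vertical matrices $I_r$ need be symmetric. We assume throughout that

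$$f^\alpha_{rr}>0,\qquad I_r^{\alpha\alpha}>0,\qquad \tfrac12\big(I_r^{\alpha\beta}+I_r^{\beta\alpha}\big)\ge\sqrt{I_r^{\alpha\alpha}I_r^{\beta\beta}}. \tag{2}$$

For symmetric interactions these are the hypotheses of the original assignment theorem.

The linear part of $E$ is the matrix $G$ with entries $G^{\alpha\beta}_{rr'}=\delta_{\alpha\beta}f^\alpha_{rr'}-\delta_{rr'}I_r^{\alpha\beta}$. We define the *self-excitation*, the *margin*, and the *asymmetry* by

$$\varepsilon=\min_{r,\alpha}f^\alpha_{rr},\qquad g=\min_\alpha\lambda_{\min}\Big(\operatorname{diag}_r(I_r^{\alpha\alpha})-\tfrac12\big(f^\alpha+(f^\alpha)^T\big)\Big),\qquad \kappa=\tfrac12\|G-G^T\|,$$

where $\|\cdot\|$ is the spectral norm.

### 2.2 Equilibria and Switching

A set $S$ of neurons is *ambiguous* if it contains two neurons of the same column. We write $G_S$ for the principal submatrix of $G$ on $S$.

At an equilibrium, $E_{r\alpha}=0$ for active neurons and $E_{r\alpha}\le0$ for silent ones. The equilibrium is *ambiguous* if its set of active neurons is ambiguous. It is *regular* if $E_{r\alpha}<0$ for all silent neurons. Stability is meant in the sense of Lyapunov.

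Regularity is the typical case. Suppose that all $h_r\ne0$, and subtract an annealing parameter $T$ from every $f^\alpha_{rr}$. Fix a support $S$. For all but finitely many $T$, the equilibrium equations on $S$ have a unique solution. At this solution, $E_{r\alpha}$ for a neuron outside $S$ is a rational function of $T$ that tends to $J_rh_r\neq0$ as $T\to\infty$, so it has finitely many zeros. Thus all equilibria are regular, except at finitely many values of $T$.

A trajectory *stops switching* if the set of neurons with $E_{r\alpha}+x_{r\alpha}>0$ is constant from some time on.

## 3 Theoretical Analysis

### 3.1 Stability and Assignment

Our main result, proved in the appendix, is the following.

**Theorem 1.** *Assume (2), $g>0$, and at least one of the conditions*

$$\text{(a)}\quad \kappa\le g/2\ \text{ and }\ \kappa^2<\varepsilon g,\qquad\qquad\text{(b)}\quad 3\kappa^2<\varepsilon(\varepsilon+2g).$$

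*Then the following hold for all $N$, $L$ and all inputs.*

*i) For every ambiguous set $S$, the matrix $G_S$ has an eigenvalue with positive real part.*

*ii) A regular equilibrium is stable if and only if every column contains at most one active neuron. In that case it is exponentially stable.*

*iii) Outside a Lebesgue null set of initial states, every bounded trajectory that stops switching converges exponentially to an unambiguous equilibrium.*

*The largest real part in i) is at least $\varepsilon-\kappa^2/g$ under (a), and at least $\sqrt{(\varepsilon+g)^2-3\kappa^2}-g$ under (b).*

The equilibrium conditions now give the usual description of a regular stable state. A silent column has $F_{r\alpha}<-J_rh_r$ in all layers. Any other column has a single winner $\hat\alpha$, with

$$x_{r\hat\alpha}=\frac{J_rh_r+F_{r\hat\alpha}}{I_r^{\hat\alpha\hat\alpha}},\qquad J_rh_r+F_{r\beta}<I_r^{\beta\hat\alpha}x_{r\hat\alpha}\quad(\beta\ne\hat\alpha).$$

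If the vertical weights in the column are all equal, the winner is thus the layer with the greatest lateral feedback.

The inequality $\kappa^2<\varepsilon g$ cannot be weakened.

**Theorem 2.** *Let $\varepsilon,g,\kappa>0$ satisfy either $\varepsilon<g$ and $\kappa^2\ge\varepsilon g$, or $\varepsilon=g<\kappa$. There is a CLM satisfying (2), with these parameters, three columns, two layers, uniform vertical weights and positive inputs, that has a regular, stable, ambiguous equilibrium. The equilibrium is exponentially stable if $\varepsilon<g$ and $\kappa^2>\varepsilon g$.*

If $\kappa\le g/2$ and $\kappa^2\ge\varepsilon g$, then $\varepsilon\le g/4$, so Theorem 2 applies. This gives the exact threshold.

**Corollary 1.** *Let $\varepsilon,g>0$ and $0\le\kappa\le g/2$. The regular stable equilibria of all CLMs satisfying (2) with these parameters are unambiguous if and only if $\kappa^2<\varepsilon g$.*

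The spectral norm can be pessimistic when the asymmetry is spread over many weak connections. For uniform vertical weights we have a second criterion.

**Theorem 3.** *Assume (2) and $I_r^{\alpha\beta}=J$ for all $r,\alpha,\beta$. Let $\lambda$ be the largest eigenvalue of the matrices $\frac12(f^\alpha+(f^\alpha)^T)$. If $J>3\lambda$ and*

$$\sum_{r'}\big(f^\alpha_{rr'}-f^\alpha_{r'r}\big)^2<2(J-3\lambda)f^\alpha_{rr}\qquad\text{for all }r,\alpha, \tag{3}$$

*then conclusions i)–iii) of Theorem 1 hold.*

For example, let the off-diagonal lateral weights have modulus at most $c/N$, with arbitrary signs and no relation between opposite directions. Then $\kappa$ can be of order $c$. Nevertheless, if $J>3\lambda$, any self-excitation above $2c^2/\big(N(J-3\lambda)\big)$ satisfies (3).

### 3.2 Subspace Analysis

For identical layers, Wersing, Steil, & Ritter (2001) separate DC modes, which move a column as a whole, from AC modes, which redistribute its activity between layers. We adapt this splitting to an arbitrary active set. The two subspaces are then no longer invariant, but two estimates remain valid.

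Fix an ambiguous set $S$. For each column $r$ that meets $S$, let $q_r\in\mathbb R^S$ have entries $\sqrt{I_r^{\alpha\alpha}}$ on the neurons of that column, and zeros elsewhere. Let $P$ be the orthogonal projection onto the orthogonal complement of all the $q_r$. Its rank $m$ is positive because $S$ is ambiguous.

**Lemma 1.** *Under (2),*

$$\operatorname{tr}(PG_S)\ge\sum_{(r,\alpha)\in S}P_{r\alpha,r\alpha}f^\alpha_{rr}\ge m\varepsilon,\qquad \operatorname{Re}v^*G_Sv\le-g|v|^2\quad\text{if }Pv=0. \tag{4}$$

*Proof.* The projection $P$ is block diagonal by columns, and the lateral interaction is block diagonal by layers. Hence only the lateral self-couplings contribute to the trace. By (2), $q_r^TI_rq_r\ge|q_r|^4$, where $I_r$ is restricted to $S$. The vertical contribution of column $r$ is therefore $-|q_r|^2+q_r^TI_rq_r/|q_r|^2\ge0$. This proves the first estimate.

For the second, it suffices to consider real $v$. If $Pv=0$, the entries of $v$ within each column have a common sign. The vertical cross terms in $v^TG_Sv$ are then nonpositive. The remaining terms sum to at most $-g|v|^2$, by the definition of $g$. ∎

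The AC subspace is thus expanding on average, while the DC subspace is damped. The next lemma bounds the antisymmetric coupling needed to stabilize such a system. It is the main step of the analysis.

**Lemma 2.** *Let $M$ be a complex square matrix whose eigenvalues have nonpositive real parts, and let $\frac12\|M-M^*\|\le\kappa$. Suppose that, for some $\varepsilon,g>0$ and some orthogonal projection $P$ of rank $m\ge1$,*

$$\operatorname{Re}\operatorname{tr}(PM)\ge m\varepsilon,\qquad \operatorname{Re}v^*Mv\le-g|v|^2\quad\text{if }Pv=0.$$

*Then $\varepsilon(\varepsilon+2g)\le3\kappa^2$. If $\kappa\le g/2$, then also $\varepsilon g\le\kappa^2$.*

The lemma places no bound on the norm of the Hermitian part of $M$, and it does not assume a gap in the spectrum.

### 3.3 A Stable Ambiguous State

The threshold is attained when each of two competing neurons excites a neighbor that inhibits it in return.

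*Proof of Theorem 2.* Take columns $r=0,1,2$ and layers $\alpha=1,2$. Set $J_r=I_r^{\alpha\beta}=J=g+\varepsilon$ and

$$f^\alpha_{rr}=\varepsilon,\qquad f^\alpha_{\alpha0}=\kappa,\qquad f^\alpha_{0\alpha}=-\kappa,$$

with all other lateral weights zero. The self-excitation, margin and asymmetry are $\varepsilon$, $g$ and $\kappa$.

Choose $y>\kappa/g$, and define positive inputs by $Jh_0=2J-\varepsilon+\kappa y$ and $Jh_1=Jh_2=gy-\kappa$. Then

$$x_{01}=x_{02}=1,\qquad x_{11}=x_{22}=y,\qquad x_{12}=x_{21}=0$$

is an ambiguous equilibrium. Both silent neurons have $E=-\varepsilon y-\kappa<0$, so it is regular.

Near this state the dynamics is affine, and the silent neurons contribute the eigenvalue $-1$. In the variables $x_{01}\pm x_{02}$ and $x_{11}\pm x_{22}$, the matrix $G_S$ splits into the blocks

$$\begin{pmatrix}\varepsilon-2J&-\kappa\\ \kappa&-g\end{pmatrix},\qquad\begin{pmatrix}\varepsilon&-\kappa\\ \kappa&-g\end{pmatrix}.$$

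The first has negative trace and positive determinant. The second has trace $\varepsilon-g$ and determinant $\kappa^2-\varepsilon g$. In each case of the theorem, all eigenvalues have nonpositive real part, and those on the imaginary axis are simple. If $\varepsilon<g$ and $\kappa^2>\varepsilon g$, all real parts are negative. ∎

The effect also occurs with identical layers. Placing both feedback loops in both layers leaves the equilibrium regular and $G_S$ unchanged, and multiplies the asymmetry by $\sqrt2$.

## 4 Discussion

### 4.1 Relation to the Symmetric Case

For $\kappa=0$, the trace estimate in (4) already gives $G_S$ an eigenvalue of at least $\varepsilon$, whatever the sign of $g$. This is the direction of energy descent in the original theorem, which needs neither a margin nor regularity. Both are additional hypotheses in the asymmetric case. In particular, we make no claim about the stability of irregular equilibria when $\kappa>0$.

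Condition (b) is sharp at $\varepsilon=g$, apart from the case of equality. For all $\varepsilon\le g$, the asymmetry it permits is within a factor $\sqrt{3/2}$ of the best possible. We have not determined the exact threshold for $g/4<\varepsilon<g$ or for $\varepsilon>g$. The example of Section 3.3, with $\kappa^2=\varepsilon g$ and $g\to\infty$, also shows that the factor 2 in (3) cannot be replaced by any number greater than 4.

### 4.2 Assignment and Convergence

Without an energy function, unique assignment at stable equilibria does not imply convergence. The restriction in iii) to trajectories that stop switching is necessary, as the following network shows.

Take $N=L=2$, $h_r=1$, $J_r=I_r^{\alpha\beta}=10$, and $f^\alpha=\left(\begin{smallmatrix}1&2\\-2&1\end{smallmatrix}\right)$ in both layers. Then $(\varepsilon,g,\kappa)=(1,9,2)$, so (a) holds. All trajectories are bounded by Theorem 1 of Wersing, Steil, & Ritter (2001), whose proof does not use symmetry. Yet no unambiguous state is an equilibrium:

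- If a column is silent, one of its neurons has $E=10$.
- If the winners share a layer, their activities must be $22/17$ and $14/17$. The silent neuron of column 2 then has $E=30/17$.
- If the winners lie in different layers, both activities must be $10/9$. The silent neuron of column 1 then has $E=10/9$.

## Appendix A: Proof of Theorems

For Hermitian matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $X_+$ is the positive part of $X$. Scalars in matrix expressions stand for multiples of the identity. We repeatedly use that $\operatorname{tr}(XY)\ge0$ for $X,Y\succeq0$.

### A.1 A Cubic Trace Inequality

The identities below are trace forms of Cotlar's (1955) identity for the Hilbert transform, applied to triangular truncation. The idea of relating the Hermitian and skew-Hermitian parts of a triangular operator by truncation is classical (Gohberg & Krein 1970; Kahan 1975).

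**Lemma 3.** *Let $B$ be upper triangular, and put $H=\frac12(B+B^*)$, $K=\frac12(B-B^*)$ and $a_i=H_{ii}$. For Hermitian $W$, put $w_i=W_{ii}$ and $Z_{ij}=\operatorname{sign}(j-i)W_{ij}$. Then*

$$\operatorname{tr}(W^2H)=\sum_iw_i^2a_i+\operatorname{tr}(HZ^*Z)+2\operatorname{Re}\operatorname{tr}(WZ^*K), \tag{5}$$

$$\operatorname{tr}W^3=\sum_iw_i^3+3\operatorname{tr}(WZ^*Z). \tag{6}$$

*If $W\succeq0$ and $W\succeq H$, then*

$$\operatorname{tr}(W^2H)-\tfrac23\operatorname{tr}W^3\le\operatorname{tr}(WK^*K)+\tfrac13\sum_i(a_i)_+^3. \tag{7}$$

*Proof.* Write $s_{ij}=\operatorname{sign}(j-i)$ and $\tilde H_{ij}=s_{ij}H_{ij}$. Both $Z$ and $\tilde H$ are skew-Hermitian. The expression

$$1+s_{ij}s_{jk}+s_{jk}s_{ki}+s_{ki}s_{ij}$$

equals 1 if $i=j=k$ and 0 otherwise. Multiplying it by $W_{ij}W_{jk}H_{ki}$ and summing gives

$$\operatorname{tr}(W^2H)+\operatorname{tr}(Z^2H)+\operatorname{tr}(WZ\tilde H)+\operatorname{tr}(ZW\tilde H)=\sum_iw_i^2a_i.$$

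This is (5) with $\tilde H$ in place of $K$. It holds for every Hermitian $H$, and the choice $H=W$ gives (6).

Since $B$ is upper triangular, $K-\tilde H$ is diagonal and purely imaginary. The diagonal entries $(WZ^*)_{ii}=\sum_js_{ij}|W_{ij}|^2$ are real. Hence $\operatorname{Re}\operatorname{tr}(WZ^*(K-\tilde H))=0$, which proves (5).

Now let $W\succeq0$ and $W\succeq H$. Then $\operatorname{tr}(HZ^*Z)\le\operatorname{tr}(WZ^*Z)$. Also, $\operatorname{tr}(W(K-Z)^*(K-Z))\ge0$ gives

$$2\operatorname{Re}\operatorname{tr}(WZ^*K)\le\operatorname{tr}(WK^*K)+\operatorname{tr}(WZ^*Z).$$

Inserting these two bounds into (5) and using (6), we obtain

$$\operatorname{tr}(W^2H)-\tfrac23\operatorname{tr}W^3\le\operatorname{tr}(WK^*K)+\sum_i\big(w_i^2a_i-\tfrac23w_i^3\big).$$

The maximum of $w^2a-\frac23w^3$ over $w\ge0$ is $\frac13a_+^3$, so (7) follows. ∎

### A.2 Proof of Lemma 2

By a unitary change of basis, make $B=M+g$ upper triangular, with the real parts $a_i$ of its eigenvalues in decreasing order. Then $a_i\le g$. Define $H$ and $K$ as in Lemma 3, and write

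$$H=A-C,\qquad A=H_+,\qquad C\succeq0,\qquad AC=0.$$

The quadratic form of $H$ is nonpositive on the kernel of $P$, and $\operatorname{tr}A\ge\operatorname{tr}(PA)\ge\operatorname{tr}(PH)$. Thus

$$\operatorname{rank}A\le m,\qquad\operatorname{tr}A\ge m(\varepsilon+g). \tag{8}$$

Apply (7) with $W=A$. Since $K^*K\preceq\kappa^2$ and $(a_i)_+\le\min(g,A_{ii})$, we obtain

$$\operatorname{tr}A^3\le(3\kappa^2+g^2)\operatorname{tr}A.$$

The rank bound gives $\operatorname{tr}A^3\ge(\operatorname{tr}A)^3/m^2$. By (8), it follows that $(\varepsilon+g)^2\le3\kappa^2+g^2$. This is the first assertion.

For the second assertion, rescale so that $g=1$, and put $e=\kappa^2\le\frac14$. By (8), it suffices to prove

$$\operatorname{tr}A\le m(1+e). \tag{9}$$

We apply (7) separately to two parts of the spectrum, and then reduce (9) to scalar inequalities.

**Step 1: Splitting the spectrum.** Put $\gamma=0.38$. Let block 1 consist of the indices with $a_i\ge\gamma$, and block 2 of the others. Either block may be empty, in which case traces over it are zero. The diagonal blocks $B_{11}$ and $B_{22}$ are upper triangular. Since $B_{21}=0$, we have $H_{12}=K_{12}=:R$. The diagonal blocks of $K^*K\preceq e$ give

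$$K_{11}^*K_{11}+RR^*\preceq e,\qquad K_{22}^*K_{22}+R^*R\preceq e. \tag{10}$$

From $AC=0$ we get $A_{12}C_{21}=-A_{11}C_{11}$ and $A_{21}C_{12}=-A_{22}C_{22}$. Expanding $R=A_{12}-C_{12}$ therefore yields

$$\begin{aligned}RR^*&\succeq A_{12}A_{21}+A_{11}C_{11}+C_{11}A_{11},\\ R^*R&\succeq A_{21}A_{12}+A_{22}C_{22}+C_{22}A_{22}.\end{aligned} \tag{11}$$

Factor $A=YY^*$, where $Y$ has $m$ columns and row blocks $Y_1,Y_2$. Put $U=Y_1^*Y_1$ and $V=Y_2^*Y_2$. Choose an orthonormal eigenbasis $\xi_1,\dots,\xi_m$ of $U$, with eigenvalues $u_j$, and put $v_j=\xi_j^*V\xi_j$. Then

$$\operatorname{tr}A=\sum_{j=1}^m(u_j+v_j). \tag{12}$$

The vectors $\varphi_j=Y_1\xi_j/\sqrt{u_j}$ with $u_j>0$ form an orthonormal basis of the range of $A_{11}$. They satisfy $A_{11}\varphi_j=u_j\varphi_j$ and $\varphi_j^*A_{12}A_{21}\varphi_j=u_jv_j$. Define $c_j=\varphi_j^*C_{11}\varphi_j\ge0$ and $p_j=\varphi_j^*RR^*\varphi_j$. By (10) and (11),

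$$u_j(v_j+2c_j)\le p_j\le e. \tag{13}$$

**Step 2: The first block.** Apply (7) to $2-B_{11}$ with $W=(2-H_{11})_+$. With (10), this gives

$$\operatorname{tr}(WRR^*)+\tfrac13\operatorname{tr}W^3-e\operatorname{tr}W\le\tfrac13\sum_{i\in\text{block 1}}(2-a_i)^3.$$

For $d=1-a_i\in[0,0.62]$ we have $1+d+d^2/3<7/4\le2-e$. Hence $\frac13(2-a_i)^3\le\frac13+(2-e)(1-a_i)$. Since these $a_i$ are the diagonal entries of $H_{11}$, it follows that

$$\operatorname{tr}(WRR^*)+\operatorname{tr}\psi(H_{11})\le0, \tag{14}$$

where

$$\psi(y)=\tfrac13(2-y)_+^3-e(2-y)_+-\tfrac13-(2-e)(1-y).$$

Introduce the convex, continuously differentiable function

$$\rho(y)=\begin{cases}(1-y)^2+\frac13(1-y)^3,&y\le1,\\[2pt] (y-1)^2/(4y),&y\ge1.\end{cases}$$

We claim that $\psi(y)\ge y-1-e+\rho(y)$ for all real $y$. For $y\le2$, the difference $\psi(y)-(y-1-e)$ equals $(1-y)^2+\frac13(1-y)^3$. This is $\rho(y)$ for $y\le1$, and it is at least $\frac23(y-1)^2\ge\rho(y)$ on $[1,2]$. For $y\ge2$, the difference equals $\frac23+(1-e)(y-2)$, whereas $\rho(2)=\frac18$ and $\rho'\le\frac14$. This proves the claim.

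Now use $W\succeq2-H_{11}\succeq2-A_{11}$ in (14). Evaluate the traces in the basis formed by the $\varphi_j$ and an orthonormal basis of $\ker A_{11}$. For each basis vector $\varphi$, Jensen's inequality gives $\varphi^*\rho(H_{11})\varphi\ge\rho(\varphi^*H_{11}\varphi)$.

A kernel vector with $c=\varphi^*C_{11}\varphi$ contributes at least $-c-1-e+\rho(-c)$. This is nonnegative, since $\rho(-c)\ge\frac43+3c$. Discarding these contributions leaves

$$\sum_{j=1}^m\Phi_j\le0,\qquad \Phi_j=\begin{cases}(2-u_j)p_j+u_j-c_j-1-e+\rho(u_j-c_j),&u_j>0,\\ 0,&u_j=0.\end{cases} \tag{15}$$

**Step 3: The second block.** Apply (7) to $B_{22}-\gamma$, now with $W=(A_{22}-\gamma)_+\succeq H_{22}-\gamma$. The diagonal entries of $B_{22}-\gamma$ have negative real parts, so (10) gives

$$\tfrac13\operatorname{tr}W^3-\operatorname{tr}(W^2C_{22})+\operatorname{tr}(WR^*R)-e\operatorname{tr}W\le0.$$

We have $WA_{22}=A_{22}W\succeq W^2$. By (11), therefore,

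$$\operatorname{tr}(WR^*R)\ge\operatorname{tr}(WA_{21}A_{12})+2\operatorname{tr}(W^2C_{22}).$$

It follows that

$$\tfrac13\operatorname{tr}W^3+\operatorname{tr}(WA_{21}A_{12})-e\operatorname{tr}W\le0.$$

The matrices $A_{22}=Y_2Y_2^*$ and $V$ have the same nonzero eigenvalues. Moreover,

$$\operatorname{tr}(WA_{21}A_{12})=\operatorname{tr}(Y_2^*WY_2U)=\operatorname{tr}\big((V-\gamma)_+VU\big).$$

Define

$$t(u,v)=2z\big(\tfrac13z^2+uv-e\big),\qquad z=(v-\gamma)_+.$$

Evaluated in the basis $\xi_j$, the last inequality becomes

$$\sum_{j=1}^m\tau_j\le0,\qquad\tau_j=\xi_j^*\,t(u_j,V)\,\xi_j. \tag{16}$$

By the spectral theorem, $\tau_j$ is the average of $t(u_j,v)$ over a probability distribution on $v\ge0$ with mean $v_j$. Any lower bound for $t(u_j,v)$ that is affine in $v$ thus gives a lower bound for $\tau_j$, with $v_j$ in place of $v$.

**Step 4: Scalar estimates.** Put $\Delta_j=\Phi_j-(u_j+v_j-1-e)$. We show that

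$$\Delta_j+\tau_j\ge0\qquad\text{for every }j. \tag{17}$$

We shall use the elementary bound

$$\tfrac23z^3-bz\ge-\tfrac{\sqrt2}{3}b^{3/2}\qquad(z,b\ge0). \tag{18}$$

*Case $u_j=0$.* It suffices to show that $t(0,v)+1+e-v\ge0$ for all $v\ge0$. This is clear for $v\le\gamma$. For $v>\gamma$, the expression equals

$$\tfrac23z^3-(1+2e)z+0.62+e.$$

It is affine in $e$, so only $e=0$ and $e=\frac14$ need checking. There (18) gives the positive lower bounds $0.62-\sqrt2/3$ and $0.87-\sqrt3/2$.

*Case $0<u_j\le1$.* Put $d=1-u_j$. Convexity gives $\rho(u_j-c_j)\ge d^2+\frac13d^3+(2d+d^2)c_j$. By (13), $(2-u_j)p_j\ge(1-d^2)(v_j+2c_j)$. Hence

$$\Delta_j\ge d^2\big(1+\tfrac d3-v_j\big)+(1+2d-d^2)c_j\ge d^2\big(1+\tfrac d3-v_j\big).$$

It remains to show that $d^2(1+\frac d3-v)+t(1-d,v)\ge0$ for all $v\ge0$. Again this is clear for $v\le\gamma$. For $v>\gamma$ we have $(1-d)v-e\ge0.13-0.38d$, so the expression is at least

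$$d^2\big(0.62+\tfrac d3\big)+\tfrac23z^3-(d^2+0.76d-0.26)z.$$

The polynomial $\frac9{16}d^2-0.76d+0.26$ has discriminant $0.5776-0.585<0$. Thus $d^2+0.76d-0.26\le\frac{25}{16}d^2$. Using (18) and $0\le d\le1$, we obtain the lower bound

$$\Big(0.95-\tfrac{125\sqrt2}{192}\Big)d^3\ge(0.95-0.93)d^3\ge0.$$

*Case $u_j>1$.* Here $t(u_j,v)\ge0$, because $z>0$ implies $u_jv>\gamma>e$. Thus $\tau_j\ge0$. Since $\rho'\le\frac14$, we have $\rho(u_j-c_j)\ge\rho(u_j)-c_j/4$. By (13),

$$\begin{aligned}\Delta_j&=(2-u_j)p_j-(v_j+2c_j)+c_j+\rho(u_j-c_j)\\&\ge\Big(2-u_j-\frac1{u_j}\Big)p_j+\rho(u_j)=\frac{(u_j-1)^2}{u_j}\Big(\frac14-p_j\Big)\ge0.\end{aligned}$$

This proves (17). Summing over $j$ and using (12), (15) and (16) gives

$$\operatorname{tr}A-m(1+e)\le\sum_j(\Phi_j+\tau_j)\le0,$$

which is (9). ∎

### A.3 Proof of Theorem 1

*Part i).* Let $S$ be ambiguous, and let $\mu$ be the largest real part of an eigenvalue of $G_S$. If $\mu\le0$, Lemmas 1 and 2 contradict whichever of (a) and (b) is assumed. Hence $\mu>0$.

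Both stated lower bounds for $\mu$ are at most $\varepsilon$, so in proving them we may assume $\mu<\varepsilon$. Lemma 2 then applies to $G_S-\mu$, with parameters $\varepsilon-\mu$ and $g+\mu$. It gives $(\varepsilon+g)^2-(g+\mu)^2\le3\kappa^2$. Under (a), it also gives $(\varepsilon-\mu)(g+\mu)\le\kappa^2$. The two bounds follow.

The rest of the proof uses only i) and $g>0$. On the region where exactly the neurons in $S$ have $E_{r\alpha}+x_{r\alpha}>0$, the dynamics has the form

$$\dot x=\Lambda_Sx+b_S,$$

where $\Lambda_S$ is block triangular with diagonal blocks $G_S$ and $-1$. If $S$ is unambiguous, $G_S$ contains no vertical cross terms, so its symmetric part is $\preceq-g$. All eigenvalues of $\Lambda_S$ then have negative real parts.

*Part ii).* A regular equilibrium with support $S$ lies in the interior of the region of $S$. If $S$ is unambiguous, the equilibrium is therefore exponentially stable. If $S$ is ambiguous, perturbations supported on $S$ evolve by $\dot v=G_Sv$ as long as they are small. By i), the equilibrium is unstable.

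*Part iii).* For each ambiguous $S$, choose a left eigenvector $\ell$ of $\Lambda_S$ whose eigenvalue $\zeta$ has positive real part. In the region of $S$, the quantity $\ell x+\ell b_S/\zeta$ evolves proportionally to $\exp(\zeta t)$. A bounded trajectory that remains in this region from an integer time $n$ onward must therefore have $x(n)$ in the set

$$\{x\in\mathbb R^{NL}:\ \ell x+\ell b_S/\zeta=0\},$$

which has measure zero.

The vector field in (1) is globally Lipschitz on $\mathbb R^{NL}$, so its time-$n$ map has a Lipschitz inverse. The corresponding initial states thus form a null set. Remove these sets for all $n$ and all ambiguous $S$. Any remaining bounded trajectory that stops switching stays in the region of an unambiguous $S$. It converges exponentially to a point supported in $S$, and this point is an equilibrium by continuity of the vector field. ∎

### A.4 Proof of Theorem 3

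Here $\lambda\ge\varepsilon>0$ and $g=J-\lambda>0$, so it suffices to prove i). Suppose that $S$ is ambiguous and that all eigenvalues of $G_S$ have nonpositive real parts. Let $H$ and $K$ be the symmetric and antisymmetric parts of $G_S$, and let $P$ be as in Lemma 1. The vertical interaction on $S$ is $\succeq J(1-P)$, so

$$H\preceq JP-g.$$

Pass to a basis in which $G_S$ is upper triangular, by a unitary transformation, and use Lemma 3 with $W=P$. Then $a_i\le0$ and $0\le w_i\le1$. By (6),

$$\operatorname{tr}(PZ^*Z)=\tfrac13\sum_i(w_i-w_i^3)\le\tfrac23\sum_i(w_i-w_i^2)=\tfrac23\operatorname{tr}(Z^*Z).$$

Put $\theta=(J-3\lambda)/2>0$, so that $\frac23(J+\theta)=g$. We have

$$2\operatorname{Re}\operatorname{tr}(PZ^*K)\le\theta\operatorname{tr}(PZ^*Z)+\theta^{-1}\operatorname{tr}(PK^*K).$$

Identity (5) now yields

$$\operatorname{tr}(PH)\le(J+\theta)\operatorname{tr}(PZ^*Z)-g\operatorname{tr}(Z^*Z)+\theta^{-1}\operatorname{tr}(PK^*K)\le\theta^{-1}\operatorname{tr}(PK^*K).$$

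Return to the basis of neurons. There $K^*K$ is block diagonal by layers and $P$ is block diagonal by columns, so only diagonal entries contribute to the last trace. By (3),

$$(K^*K)_{r\alpha,r\alpha}\le\tfrac14\sum_{r'}\big(f^\alpha_{rr'}-f^\alpha_{r'r}\big)^2<\theta f^\alpha_{rr}.$$

Since $P\neq0$, we conclude that $\operatorname{tr}(PG_S)=\operatorname{tr}(PH)<\sum_{(r,\alpha)\in S}P_{r\alpha,r\alpha}f^\alpha_{rr}$. This contradicts (4). ∎
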